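# Infinite Causal Networks: Semantics and Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verma and Pearl proved that d-separation reads only valid independencies from the DAG of a finite causal input list. With infinitely many variables this fails, even for stationary binary processes. This paper determines exactly what a causal input list implies, with no restriction on the number of variables, on their total or partial ordering, on the parent sets, or on the sets in the query. One graphical criterion, *shadow-separation*, gives the closure of the list under the four semi-graphoid axioms, and is complete for database dependencies. A second, *funnel-separation*, gives the closure under these axioms and a continuity rule, and is complete for probabilistic dependencies. The two differ in general, and both reduce to d-separation on finite graphs. The probabilistic result is extended to networks with deterministic nodes.

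## INTRODUCTION

Many causal models have infinitely many variables. A time series has no first instant, a pedigree has no first generation, and a variable may depend on its entire past. One would still like to state one independence for each variable and read the consequences from a graph.

Let $V$ be any set of variables. A *triplet* $(X,Z,Y)$ consists of three disjoint subsets of $V$, finite or not, and $I(X,Z,Y)$ asserts that $X$ and $Y$ are independent given $Z$. Juxtaposition denotes union. A *semi-graphoid* is a set of triplets that contains the trivial ones, in which $X$ or $Y$ is empty, and obeys

| | | |
|---|---|---|
| symmetry | $I(X,Z,Y)\Rightarrow I(Y,Z,X)$ | (1.a) |
| decomposition | $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ | (1.b) |
| weak union | $I(X,Z,YW)\Rightarrow I(X,ZY,W)$ | (1.c) |
| contraction | $I(X,ZY,W)\ \&\ I(X,Z,Y)\Rightarrow I(X,Z,YW)$ | (1.d) |

There are two standard examples. A *relation* is a nonempty set of tuples indexed by $V$. It satisfies $I(X,Z,Y)$ if, for any two tuples agreeing on $Z$, some tuple agrees with the first on $XZ$ and with the second on $Y$. This is embedded multivalued dependence [Fagin, 1977]. A *distribution* is a family $(\xi_v)_{v\in V}$ of random variables with values in arbitrary measurable spaces. It satisfies $I(X,Z,Y)$ if $E[f\mid\xi_{ZY}]=E[f\mid\xi_Z]$ for all bounded measurable functions $f$ of $\xi_X$ [Dawid, 1979].

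Distributions obey a further rule. If the triplets $(X_i,Z_i,Y_i)$ increase entry by entry along a directed index set, then

$$\text{continuity}\qquad I(X_i,Z_i,Y_i)\text{ for all }i\ \Rightarrow\ I\Big(\bigcup X_i,\ \bigcup Z_i,\ \bigcup Y_i\Big).\qquad(2)$$

To see this, let $f$ be a bounded function of $\xi_{X_i}$. Then $E[f\mid\xi_{Z_jY_j}]=E[f\mid\xi_{Z_j}]$ for all $j\ge i$. Both sides are projections onto increasing subspaces of $L^2$, so they converge to the conditional expectations given the unions. Such $f$ are dense among the square-integrable functions of $\xi_{\bigcup X_i}$, which proves (2). A semi-graphoid obeying (2) will be called *continuous*.

For finite $V$, [Verma and Pearl, 1988, Theorem 2] shows that d-separation is sound in every semi-graphoid containing a causal input list. The proof is an induction on the number of variables. Probabilistic completeness is due to [Geiger and Pearl, 1988].

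For infinite DAGs, earlier work has sought conditions on the process under which d-separation remains sound. Stable autoregressions are treated in [Dahlhaus and Eichler, 2003] and [Thams et al., 2022], and a much wider class of stochastic difference equations in [Hochsprung, Runge and Gerhardus, 2024]. An algorithm for testing d-separation in periodic graphs is given in [Gerhardus et al., 2023]. Whether an infinite network defines a unique distribution is studied in [Pfeffer and Koller, 2000] and [Milch et al., 2005].

This paper assumes only the list, as Verma and Pearl did, and finds all of its consequences. The main result is Corollary 1, which combines Theorems 1 and 2.

## UNDIRECTED GRAPHS

Infinite undirected models are studied in [Montague and Rajaratnam, 2015]. There, ordinary separation is retained, and its soundness is derived from an infinite form of the intersection axiom which only some distributions satisfy. Here all distributions are admitted, so the criterion has to change. Undirected graphs are the means of stating it.

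Let $G$ be a DAG on $V$ and fix a triplet $T=(X,Z,Y)$. Write $\mathrm{An}(F)$ for the set of nodes having a finite directed path, possibly of length zero, to a node of $F$. Let $A$ denote both $\mathrm{An}(XYZ)$ and the subgraph it induces.

Let $H$ be any subgraph of $A$, not necessarily induced. The *$H$-family* of a node consists of the node and its parents in $H$. Let $H^\circ$ be the undirected graph on the nodes of $H$ outside $Z$, in which two nodes are adjacent if some $H$-family contains both. Thus $H^\circ$ is the moral graph of $H$ with $Z$ deleted. The *side* of a set in $H$ is the union of the components of $H^\circ$ that meet the set.

In a finite DAG, $T$ is d-separated if and only if no path of $A^\circ$ joins $X$ to $Y$ [Lauritzen et al., 1990]. The same holds in any DAG. Indeed, an active path or a path of $A^\circ$ lies, with the directed paths that certify it, in a finite subgraph, and both kinds of path survive the addition of nodes and arcs. Only this form of d-separation is used below.

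## DIRECTED-ACYCLIC GRAPHS (DAGS)

Let $\preceq$ be a partial order on $V$, and say that $t$ is *above* $u$ if $u\preceq t$. Let $N(v)$ be the set of nodes that are not above $v$. A *causal input list* assigns to each $v$ a boundary $B(v)\subseteq\{u:u\prec v\}$, and consists of the triplets

$$L=\{(v,\ B(v),\ N(v)\setminus B(v)):v\in V\}.$$

Its DAG $G$ has an arc $u\to v$ whenever $u\in B(v)$. A total order gives the lists of Verma and Pearl. The ancestor order of a DAG gives the causal Markov condition, that each variable is independent of its non-descendants given its parents. A *ray* is an infinite path $\cdots\to r_2\to r_1\to r_0$.

Two examples show how d-separation fails. All sums of bits are modulo 2.

**Example 1.** Order the variables as $x\prec y\prec\cdots\prec r_1\prec r_0$, with arcs $r_{n+1}\to r_n$ only. Let $x,y$ be independent fair bits and let every $r_n$ equal $x+y$. The list holds. Yet $I(x,r_0,y)$ fails, although $x$ and $y$ are isolated nodes.

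**Example 2.** For $t\in\mathbb Z$ let $B(x_t)=\emptyset$, $B(z_t)=\{x_{t-1},x_t\}$ and $B(y_t)=\{y_{t-1},z_t\}$, with the ancestor order. Let the $x_t$ be independent fair bits, $z_t=x_{t-1}+x_t$ and $y_t=x_t$. The list holds, since $y_t=y_{t-1}+z_t$. The triplet $(x_0,\{z_t:t\in\mathbb Z\},y_0)$ is d-separated but false. The process is stationary and 1-dependent. All rays lie in the chain of the $y_t$, so giving the rays a hidden common cause would not repair the criterion. The underlying phenomenon, that suprema and intersections of σ-fields do not commute, is classical [von Weizsäcker, 1983].

The correct criteria are as follows. The *shadow* of a set in $H$ consists of the nodes of $H$ that are above some node of its side in $H$. A *funnel* is a subgraph $H$ in which every node has finitely many parents and has a directed path to a fixed finite subset of $XYZ$, called the *outlets*. The set $X$ is *confined* if, for every funnel $H$, each single node of $X$ in $H$ has a finite shadow in $H$. The same definition applies to $Y$.

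**Definition.** A d-separated triplet $(X,Z,Y)$ is

* *shadow-separated* if $X$ or $Y$ has a finite shadow in $A$;
* *funnel-separated* if $X$ or $Y$ is confined.

Shadows grow with the subgraph, so the first condition implies the second. On a finite graph both amount to d-separation. Neither holds in Examples 1 and 2. If the arcs $z_t\to y_t$ are removed from Example 2, each funnel contains only finitely many of the $x_t$ and $z_t$. The triplet is then funnel-separated, but still not shadow-separated.

The following lemma is the inductive step of Verma and Pearl.

**Lemma 1:** Let $M\supseteq L$ be a semi-graphoid and let $(P,W,Q)\in M$, where $PWQ\subseteq N(v)$ and $B(v)\subseteq PW$. Then $(Pv,W,Q)$ and $(P,Wv,Q)$ are in $M$.

**Proof:** Applying (1.b) and (1.c) to the triplet of $v$ in $L$ gives $(v,PW,Q)\in M$. By (1.a) and (1.d), $(Pv,W,Q)\in M$. The other triplet follows by (1.a) and (1.c). QED.

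**Theorem 1:** Let $M\supseteq L$ be a semi-graphoid.

(a) $M$ contains every shadow-separated triplet.

(b) If $M$ is continuous, it contains every funnel-separated triplet.

**Proof:** Let $T=(X,Z,Y)$ be d-separated and let $S$ be the side of $X$ in $A$, so that $S\cap Y=\emptyset$. By symmetry, assume that the additional condition holds for $X$.

**part (a):** List the shadow $E$ of $X$ in $A$ as $v_1,\dots,v_n$, consistently with $\preceq$. Put $Q=A\setminus SZ$, $A_k=(A\setminus E)\cup\{v_1,\dots,v_k\}$, and

$$T_k=(S\cap A_k,\ Z\cap A_k,\ Q\cap A_k).$$

The triplet $T_0$ is trivial because $S\subseteq E$. Since $E$ is closed upward in $A$, we have $B(v_k)\subseteq A_{k-1}\subseteq N(v_k)$. The family of $v_k$ lies in $SZ$ or in $QZ$. Hence Lemma 1, with the outer entries exchanged if necessary, leads from $T_{k-1}\in M$ to $T_k\in M$. Decomposition of $T_n$ gives $T$.

**part (b):** Suppose $T\notin M$. We construct a funnel showing that $X$ is not confined. Continuity is used in the following form.

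$(*)$ If the union of an increasing directed family of triplets is outside $M$, then so are all members from some index on.

Otherwise the members in $M$ would form a cofinal, hence directed, family with the same union.

For a set $F$, and a set $P$ disjoint from $Z$, write

$$T(F,P)=\big(F\cap P,\ Z\cap\mathrm{An}(F),\ F\setminus PZ\big).$$

The triplet $T$ is the union of the $T(F,X)$ over finite $F\subseteq XYZ$. Choose such a set $F_0$ with $T(F_0,X)\notin M$, and put $X_0=X\cap F_0$. A *cut* of a subgraph $H\supseteq F_0$ is a union $P$ of components of $H^\circ$ such that $X_0\subseteq P\subseteq S$. The side of $X_0$ in $H$ is always a cut.

We build finite subgraphs $H_0\subseteq H_1\subseteq\cdots$ of $A$. The nodes of $H_k$ are distinct nodes $v_1,\dots,v_k$ together with a set $F_k$, and the following are maintained.

(i) Every node of $H_k$ has a directed path in $H_k$ to $F_0$. Every arc of $H_k$ enters one of $v_1,\dots,v_k$, and none of these nodes is in $\mathrm{An}(F_k)$.

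(ii) $T(F_k,P)\notin M$ for every cut $P$ of $H_k$.

Let $H_0$ be $F_0$ with no arcs. Its only cut is $X_0$, so (i) and (ii) hold.

Suppose $H_k$ is given. Since trivial triplets are in $M$, (ii) shows that the side of $X_0$ in $H_k$ meets $F_k$. Choose a maximal element $v=v_{k+1}$ of $F_k$ above a node of this intersection. Put $F'=(F_k\setminus v)\cup B(v)$, a set that may be infinite. Maximality of $v$ gives

$$\mathrm{An}(F')=\mathrm{An}(F_k)\setminus v\ \subseteq\ N(v).$$

Let $K=(\{v\}\cup B(v))\setminus Z$. By (i), all nodes of $K$ that belong to $H_k$ are in $F_k$. Define the *extensions* $\hat P$ of a cut $P$ of $H_k$ by

$$\hat P=P\cup K\ \text{ if }K\cap F_k\subseteq P,\qquad\hat P=P\ \text{ if }K\cap P=\emptyset.$$

A cut has at most two extensions. Each agrees with $P$ on $F_k$ and contains all or none of $K$.

For every extension, $T(F',\hat P)\notin M$. Otherwise Lemma 1, with the outer entries exchanged in the second case, would insert $v$ into the entry that it occupies in $T(F_k,P)$. Decomposition would then contradict (ii).

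For finite $C$ with $B(v)\cap F_k\subseteq C\subseteq B(v)$, put $F^C=(F_k\setminus v)\cup C$. The triplets $T(F^C,\hat P)$ increase with $C$ and have union $T(F',\hat P)$. There are finitely many extensions in all, so by $(*)$ a single $C$ satisfies

$$T(F^C,\hat P)\notin M\quad\text{for every extension }\hat P.\qquad(3)$$

Set $F_{k+1}=F^C$, and obtain $H_{k+1}$ by adding the nodes of $C$ and their arcs into $v$. Property (i) persists. To check (ii), let $P'$ be a cut of $H_{k+1}$. Its restriction $P$ to $H_k$ is a cut of $H_k$. The nodes of $(\{v\}\cup C)\setminus Z$ are mutually adjacent, so $P'$ contains all or none of them. Hence $P'$ agrees on $F^C$ with an extension of $P$, and (3) applies.

The construction therefore never stops. Each node receives its incoming arcs in at most one step, so $H=\bigcup H_k$ is a funnel with outlets $F_0$. All the $v_k$ lie in the shadow of $X_0$ in $H$. As $X_0$ is finite, one of its nodes has an infinite shadow in $H$, contrary to confinement. QED.

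The converse requires counterexamples. Sending a parity along a finite path is the standard method, going back to [Geiger and Pearl, 1988]. Here a sum of infinitely many bits must also be transmitted, and we do so by treating sets of edges as vectors.

An *arm* from $X$ is a path $u_0,u_1,\dots$ of distinct nodes in $A^\circ$, with $u_0\in X$, of one of three kinds.

* A *long arm* is an infinite path in $H^\circ$, for some funnel $H$.
* A *ray arm* ends at some $u_n$, and comes with a ray that ends in $XYZ$ and lies entirely above $u_n$.
* A *port arm* ends at some $u_n$, and comes with a node of $A$ above $u_n$, its *port*.

The nodes of a path are its *stations* and the edges are its *links*. For each link fix a *witness*, a node of $A$ whose family contains both ends. For a long arm, use $H$-families. A ray arm or port arm also has a final *loose link*, whose only end is $u_n$.

**Lemma 2:** If $X$ is not confined, there is a long arm or a ray arm from $X$.

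**Proof:** Let $x\in X$ have an infinite shadow in a funnel $H$, and let $K$ be its side in $H$.

Suppose infinitely many nodes of $H$ are above one node $u\in K$. Consider the directed paths of $H$ that start above $u$ and end at an outlet. Under backward extension they form an infinite forest with finitely many roots and finite branching. König's lemma gives a ray above $u$, and hence a ray arm.

Otherwise $K$ is infinite. Each $u\in K$ belongs only to the $H$-families of nodes above it, and these are finitely many finite sets. So $K$ is a connected, infinite, locally finite graph, and König's lemma gives a long arm. QED.

Next, nodes are given *messages*, each of which is a set of links.

* For a link $j$ between two stations of a finite path, choose a directed path from its witness to $XYZ$, and give each node on it a message $\{j\}$.
* For the loose link $j$ of a port arm, do the same starting at the port.
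* For the loose link $j$ of a ray arm, give each node of the ray a message $\{j\}$.
* For a long arm, choose for each node of $H$ other than an outlet a child in $H$ nearer to the outlets. This routes each link from its witness to an outlet. Give each node of $H$ one message, the set of links whose routes contain it.

Messages at different nodes are regarded as different messages, and sets are added by symmetric difference. There are countably many messages, finitely many at each node, and they have three properties.

(M1) A node holding a message that contains $j$ is above the ends of $j$. If $j$ is the loose link of a port arm, the node is also above the port.

(M2) A message at $t$ is a finite sum of messages at parents of $t$, called its *inputs*, and of singletons $\{j\}$ for which $t$ is the witness or the port. Each message is an input of at most one other.

(M3) The set of all links is a finite sum of messages held in $XYZ$.

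For a long arm, (M2) holds because $H$-families are finite, and (M3) holds because there are finitely many outlets.

A *closed bridge* is either a finite path of $A^\circ$ from $X$ to $Y$, or a pair of long or ray arms, one from $X$ and one from $Y$, with no common station. An *open bridge* is a pair of port arms from $X$ and $Y$ with no common station and with different ports. In each case let $x\in X$ and $y\in Y$ be the extreme stations.

Lay a bridge out in a line. First comes a new symbol $\star$. Then come the stations and links in order from $x$ to $y$, the arm from $Y$ being reversed. In an open bridge, insert a further symbol $g$ between the two loose links. Let $J$ be the set of links and new symbols, and for a station $u$ let $e_u$ be the set of elements of $J$ preceding $u$. Thus $e_x=\{\star\}$ and $e_y=J$.

The subsets of $J$ form a vector space over $GF(2)$. Each node *holds* its messages, and a station $u$ also holds $e_u$. Write $\langle W\rangle$ for the span of the vectors held in $W$. The *fresh* vectors of $t$ are $e_t$, if $t$ is a station, and $\{j\}$, if $t$ is the port of the loose link $j$.

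**Lemma 3:** Every bridge has the following properties.

(i) $\langle tB(t)\rangle$ is spanned by $\langle B(t)\rangle$ and the fresh vectors of $t$.

(ii) The fresh vectors of $t$ are linearly independent modulo $\langle N(t)\rangle$. If the bridge is open and $t$ is not a port, this remains true when $\{g\}$ is adjoined to $\langle N(t)\rangle$.

(iii) No vector of $\langle Z\rangle$ contains $\star$. Some $a\in\langle X\rangle$ contains $\star$ and satisfies $a\in\langle YZ\rangle$ if the bridge is closed, or $a+\{g\}\in\langle YZ\rangle$ if it is open.

**Proof:** A link $j$ between stations $u,u'$ satisfies $\{j\}=e_u+e_{u'}$. So (i) follows from (M2).

For a station $t$, let $\varphi_t(K)$ count, modulo 2, the immediate neighbors of $t$ in the line that belong to $K$. There are two such neighbors, except that $y$ has one. Then $\varphi_t(e_t)=1$, while $\varphi_t(e_u)=0$ for all other stations, and $\varphi_t(\{g\})=0$. By (M1), $\varphi_t$ vanishes on all messages held in $N(t)$. Thus it vanishes on $\langle N(t)\rangle$.

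For the port $t$ of a loose link $j$, let $\psi_t(K)=|K\cap\{j,g\}|\bmod 2$. This functional is 1 on $\{j\}$. It vanishes on every $e_u$, because no station lies between $j$ and $g$, and by (M1) it vanishes on $\langle N(t)\rangle$. These two functionals prove (ii).

Nodes of $Z$ hold only messages, and no message contains $\star$. The set of all links is $e_x+e_y$ in a closed bridge and $e_x+e_y+\{g\}$ in an open one. Express it by (M3), and let $a$ be $e_x$ plus the terms held in $X$. This proves (iii). QED.

**Theorem 2:**

(a) If $T$ is not shadow-separated, some relation satisfies $L$ and violates $T$.

(b) If $T$ is not funnel-separated, some distribution satisfies $L$ and violates $T$. Its variables can be taken finite-valued, with all finite marginals strictly positive.

**Proof:** On any bridge, let $\delta$ be the linear functional that is 1 exactly on the sets containing $\star$. Cases 1 and 2 prove (a), and case 3 proves (b).

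**case-1:** $T$ is not d-separated. Take a closed bridge consisting of a finite path. Each linear functional $\chi$ defines a tuple, whose entry at $t$ lists the values of $\chi$ on the vectors held by $t$. Take the relation of all these tuples.

By Lemma 3(i) and (ii),

$$\langle tB(t)\rangle\cap\langle N(t)\rangle=\langle B(t)\rangle.$$

So if $\chi$ and $\chi'$ agree on $\langle B(t)\rangle$, some functional agrees with $\chi$ on $\langle tB(t)\rangle$ and with $\chi'$ on $\langle N(t)\rangle$. Hence $L$ holds.

The functionals $0$ and $\delta$ agree on $\langle Z\rangle$. A functional agreeing with $0$ on $\langle XZ\rangle$ and with $\delta$ on $\langle YZ\rangle$ would be both 0 and 1 at $a$. Hence $T$ fails.

**case-2:** $T$ is d-separated, and both shadows in $A$ are infinite. Choose distinct nodes $p_1,q_1,p_2,q_2,\dots$, with $p_n$ in the shadow of $X$ and $q_n$ in that of $Y$. For each $n$ take port arms with these ports. They have no common station, by d-separation, so they form an open bridge. Denote its symbol $g$ and vector $a$ by $g_n$ and $a_n$.

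Consider the sequences $(\chi_n)$ of functionals, one for each bridge, such that

$$\chi_n(\{g_n\})=0\quad\text{for all but finitely many }n.\qquad(4)$$

Each defines a tuple, whose entry at $t$ is the sequence of the entries defined as in case 1. Take the relation of all these tuples.

If the tuples of $(\chi_n)$ and $(\chi'_n)$ agree on $B(t)$, combine them bridge by bridge as in case 1. By Lemma 3(ii), the combined functional can also be given the value $\chi'_n(\{g_n\})$ at $\{g_n\}$, unless $t$ is a port of bridge $n$. That happens for at most one $n$. So (4) is preserved, and $L$ holds.

The sequences $(0)$ and $(\delta)$ satisfy (4), and their tuples agree on $Z$. A tuple agreeing with the first on $XZ$ and the second on $Y$ would have $\chi_n(a_n)=0$ and $\chi_n(a_n+\{g_n\})=1$ for all $n$. This contradicts (4), so $T$ fails.

**case-3:** $T$ is not funnel-separated. If it is not d-separated, there is a closed bridge consisting of a finite path. If it is, Lemma 2 supplies two arms with no common station, again a closed bridge.

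Choose a random functional $\chi$ on $\langle V\rangle$ by assigning independent fair bits to a basis, which is countable. Adding a fixed functional to $\chi$ does not change its law. Independently, give the messages independent noise bits $\nu_m$ with

$$\Pr(\nu_m=1)>0,\qquad\sum_m\Pr(\nu_m=1)<\tfrac12.$$

Almost surely only finitely many of them are 1. For a station $u$ and a message $m$ put

$$b_u=\chi(e_u),\qquad b_m=\chi(m)+\sum_{m'}\nu_{m'},$$

where $m'$ ranges over $m$, its inputs, their inputs, and so on. Let $\xi_t$ be the finite, possibly empty, list of bits belonging to $t$. By (M2), a message $m$ at $t$ satisfies

$$b_m=\nu_m+\sum_{\text{inputs }m'}b_{m'}+\sum_{uu'}(b_u+b_{u'}),\qquad(5)$$

the last sum being over the links witnessed by $t$ that occur as singletons in (M2).

Call the noise bits at $t$, together with $b_t$ if $t$ is a station, the *innovation* of $t$. The noise at $t$ affects only nodes above $t$. Replacing $\chi$ by $\chi+\varphi_t$ flips $b_t$, and leaves $\xi_{N(t)}$ and all noise unchanged. Hence the innovation is independent of $\xi_{N(t)}$ and takes each of its values with positive probability.

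By (5), $\xi_t$ is a function of $\xi_{B(t)}$ and the innovation, so $L$ holds. For fixed $\xi_{B(t)}$ this function is a bijection. Thus every value of $\xi_t$ has conditional probability bounded away from zero given $\xi_{N(t)}$. Listing any finite set consistently with $\preceq$ shows that its marginal is strictly positive.

Finally, take the messages in the sum (M3). Let $\alpha$ be $b_x$ plus the bits of those held in $X$, and let $\beta$ be $b_y$ plus the bits of those held in $YZ$. In the absence of noise $\alpha=\beta=\chi(a)$, so $\Pr(\alpha=\beta)>\frac12$. Replacing $\chi$ by $\chi+\delta$ flips $\alpha$ and fixes $\xi_Z$, so $\alpha$ is a fair bit independent of $\xi_Z$. If $T$ held, $\alpha$ would be independent of $\xi_{YZ}$, giving $\Pr(\alpha=\beta)=\frac12$. Hence $T$ fails. QED.

**Corollary 1:** For any causal input list $L$ and any triplet $T$, the conditions in each column are equivalent.

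| | |
|---|---|
| $T$ is shadow-separated | $T$ is funnel-separated |
| $T$ is in the closure of $L$ under (1) | $T$ is in the closure of $L$ under (1) and (2) |
| $T$ holds in every relation satisfying $L$ | $T$ holds in every distribution satisfying $L$ |

The last condition on the right is unchanged if only finite-valued distributions with strictly positive finite marginals are considered.

**Proof:** The first row implies the second by Theorem 1. The second implies the third because the rules are valid for the models in question. The third implies the first by Theorem 2, whose distributions are finite-valued with positive finite marginals. QED.

**Corollary 2:** If $G$ has no ray, d-separation is sound and complete for distributions, even when boundaries are infinite. If all boundaries are finite, confinement need only be tested on the induced subgraphs $\mathrm{An}(F)$ with $F\subseteq XYZ$ finite. If $XYZ$ is also finite, the two columns of Corollary 1 coincide.

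**Proof:** An infinite funnel contains a ray, by König's lemma. With finite boundaries, $\mathrm{An}(F)$ is the largest funnel with outlets $F$. If $XYZ$ is also finite, $A$ is itself a funnel, and the shadow of $X$ is the finite union of the shadows of its nodes. QED.

A finite DAG has a discrete distribution whose independencies are exactly the d-separations [Geiger and Pearl, 1988]. Call a distribution *perfect* for $L$ if its independencies are exactly the funnel-separated triplets. The next theorem shows how much of the finite result survives.

**Theorem 3:** Every list has a perfect distribution. However, there is a list on countably many variables with no perfect real-valued distribution.

**Proof:** For the first claim use the direct product, as Geiger and Pearl do. Take mutually independent counterexamples from Theorem 2(b), one for each triplet that is not funnel-separated, and let $\xi_v$ collect the values of $v$ in all of them. For a finite product of functions from different factors, the conditional expectations given $\xi_Z$ and given $\xi_{ZY}$ factorize. Such products span a dense subspace, so a triplet holds in the product if and only if it holds in every factor. The product is therefore perfect.

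For the second claim take two copies of the tree of all finite sequences of natural numbers, with roots $x$ and $y$. Direct all arcs toward the roots and use the ancestor order. For a subtree $\tau$ of the first copy containing $x$, let $Z_\tau$ be its complement in that copy.

The triplet $(x,Z_\tau,y)$ is d-separated, and $y$ is not confined. The shadow of $x$ in a funnel lies in a finitely branching subtree of $\tau$, while any infinite branch of $\tau$ is a funnel in which $x$ has an infinite shadow. So the triplet is funnel-separated exactly when $\tau$ has no infinite branch. The trees with no infinite branch do not form a Borel set in the product topology [Kechris, 1995, Section 27].

Now fix a real-valued distribution, and finite sets $V_n$ increasing to $V$. By martingale convergence, $I(x,Z_\tau,y)$ holds if and only if, for every rational $q$,

$$\big\|\Pr(\xi_x\le q\mid\xi_{Z_\tau\cap V_n},\xi_y)-\Pr(\xi_x\le q\mid\xi_{Z_\tau\cap V_n})\big\|_2\longrightarrow0.$$

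The $n$th term depends only on $\tau\cap V_n$, so this is a Borel condition on $\tau$. Hence the distribution is not perfect. QED.

The proof also shows that the quantifier over funnels cannot be avoided by any simple reformulation. On this DAG, no sound and complete criterion is a Borel condition on the triplet.

## FUNCTIONAL DEPENDENCIES

Suppose the nodes of a set $D\subseteq V$ are declared *deterministic*: for $v\in D$, the variable $\xi_v$ is measurable with respect to $\xi_{B(v)}$, up to null sets. Finite networks of this kind are settled in [Geiger, Verma and Pearl, 1990] by treating the nodes determined by $Z$ as observed. The same device works with funnels. Let $Z^*$ be the least superset of $Z$ that contains every $v\in D$ with $B(v)\subseteq Z^*$, and put $T^*=(X\setminus Z^*,Z^*,Y\setminus Z^*)$.

**Theorem 4:** $T$ holds in every distribution that satisfies $L$ and makes $D$ deterministic if and only if $T^*$ is funnel-separated.

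**Proof:** In such a distribution, the set of variables measurable with respect to $\xi_Z$, up to null sets, is closed under the rule defining $Z^*$. So $T$ and $T^*$ are equivalent, and sufficiency follows from Theorem 1(b).

For necessity we may assume $T=T^*$. Each $v\in D$ that belongs to $A^\circ$ then has a parent $\pi(v)$ in $A^\circ$. The chosen arcs $\pi(v)\to v$ partition the nodes of $A^\circ$ into connected *clusters*. A cluster either lies within $D$, or has exactly one node outside $D$, its *root*, which is an ancestor of all its members. Say that a node is above a cluster if it is above the root, or if there is no root. In either case, a node above a member is above the cluster.

Now build arms and bridges with clusters as stations. A link joins two clusters, and its witness has a member of each in its family. Every member of a station holds the vector of that station.

If $T$ is not d-separated, there is a finite path of distinct clusters from one meeting $X$ to one meeting $Y$. It may have length zero, in which case $J=\{\star\}$.

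Suppose instead that $T$ is d-separated and neither set is confined. Let $x\in X$ have an infinite shadow in a funnel $H$, and consider the clusters that meet its side in $H$. If infinitely many nodes of $H$ are above one of them, the first argument of Lemma 2 gives a ray arm. Otherwise these clusters, linked through $H$-families, form a connected, infinite, locally finite graph, which gives a long arm. The same applies to $Y$. The two arms share no station, because clusters are connected in $A^\circ$.

In both situations we have a closed bridge satisfying (M1)–(M3). Only roots of stations now have fresh vectors, since any other member $v$ copies its vector from $\pi(v)$. For such a root $t$, all members of its cluster and all holders of messages containing an adjacent link are above $t$. So $\varphi_t$ still vanishes on $\langle N(t)\rangle$, and Lemma 3 holds.

Apply case 3 of Theorem 2 with all noise bits equal to zero. Noise was needed there only for positivity, so $L$ holds and $T$ fails. A node of $D$ has no innovation, and is therefore a function of its parents. QED.

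## CONCLUSIONS

The consequences of a causal input list can be read from its ordered DAG without any finiteness assumption. The four semi-graphoid axioms yield exactly the shadow-separated triplets, which are the consequences valid for databases. Adding continuity yields exactly the funnel-separated triplets, which are the consequences valid for probabilities. On finite networks both statements reduce to the classical soundness and completeness of d-separation. On infinite networks, the two kinds of dependency that motivated the axioms draw different conclusions from the same list.
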